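# Conjugate Gradient Iterates in Square-Root Storage for Problems with Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** In exact arithmetic the conjugate gradient algorithm keeps a few vectors and minimizes in $k$ steps a strictly convex quadratic whose Hessian has $k$ distinct eigenvalues. Counted in bits this storage is not small. A direct simulation of $k$ exact steps uses numbers of order $kw$ bits, where $w=\lceil\log_2(n\kappa/\epsilon)\rceil$ is the word length for dimension $n$, condition number $\kappa$ and accuracy $\epsilon$. We show that, apart from a few vectors of ordinary words, about the square root of that length is enough. We assume that gradients are exact, that only information kept between gradient evaluations is counted, and that $n\ge k^2$. For every fixed $\delta\in(0,1]$ we give a deterministic algorithm which computes the $k$th exact iterate to within $\epsilon$ using $O(n(w+k^{\delta}\sqrt{kw}))$ bits. Its number of gradient evaluations is polynomial in $k$, of degree depending on $\delta$, and does not depend on $n$, $\kappa$ or $\epsilon$. Nothing is assumed about the spacing or multiplicities of the eigenvalues. The result also holds for minimal residual iterates of nonconvex quadratics with nonsingular Hessians.

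**Key words:** *conjugate gradient, finite termination, limited memory, large scale problems, oracle complexity*

**Mathematics Subject Classification:** *90C06, 90C60, 65F10, 65K05*

## 1 Introduction

Our subject is the storage needed by first order algorithms for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

when $n$ is large. The usual choices are limited memory quasi-Newton methods [8] and conjugate gradient algorithms [6]. Buckley and LeNir [1] joined the two in a variable storage method. Pytlak and Tarnawski [14] used limited memory BFGS matrices to precondition the method of shortest residuals. Such methods rely on two properties of conjugate gradients: they are fast when the eigenvalues of the Hessian are clustered, and they need little storage. We ask to what extent both properties can hold together when storage is measured in bits.

The basic case is

$$f(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle, \tag{1.2}$$

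where $A$ is real and symmetric, the moduli of its eigenvalues lie in $[1,\kappa]$, and $\|b\|\le1$. Let $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$ and

$$x_k=\arg\min_{x\in\mathcal K_k}\psi(x),\qquad \psi(x)=\langle x,A^{\nu}x\rangle-2\langle b,A^{\nu-1}x\rangle. \tag{1.3}$$

If $A$ is positive definite and $\nu=1$, then $x_k$ is the $k$th conjugate gradient iterate started at the origin. If $\nu=2$, it is the point of $\mathcal K_k$ with the shortest gradient, and $A$ may be indefinite. In both cases $x_k=A^{-1}b$ when $A$ has at most $k$ distinct eigenvalues. For a required accuracy $\epsilon\in(0,1)$ the natural word length is

$$w=\lceil\log_2(n\kappa/\epsilon)\rceil. \tag{1.4}$$

With words of that length the conjugate gradient recurrences need not produce $x_k$. Greenbaum [5] bounded their error by means of polynomials which are small on short intervals around the eigenvalues. Musco, Musco and Sidford [12] showed that this guarantee can be exponentially weaker than the exact one. For words of $B\ge C\log\kappa$ bits they found spectra of $O(B\log\kappa)$ points on which it calls for $\Omega(\kappa^{1/5})$ iterations. The method of [7] is stable with short words, but its bound is exponential in the number of clusters. The exact iterates can be recovered by raising the precision: $O(kw)$ bits per variable are enough (see Section 2, and [16] for an analysis of the recurrences themselves).

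For integer matrices long numbers can be avoided by modular arithmetic ([4], [18]), which leads to solvers working in nearly linear space [9]. That approach needs exact products with one fixed integer matrix. Gradients of (1.2) with a real $A$ do not provide such products, and reading the columns of $A$ in order to round them takes $n$ evaluations.

The worst-case number of products with $A$ under unlimited storage is studied in [3]. A model with limited storage was proposed by Woodworth and Srebro [19], and lower bounds in it for general convex problems are given, e.g., in [10] and [11]. We use that model: gradients are exact, and an algorithm is charged for the bits which it keeps from one evaluation to the next.

Our aim is to prove the following bounds for computing $x_k$ to within $\epsilon$, when $k\ge2$ and $n\ge k^2$. The last row is the main result. It holds for every fixed $\delta\in(0,1]$.

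| | bits per variable | gradient evaluations |
|---|---|---|
| extended precision | $O(kw)$ | $O(k)$ |
| Theorem 5 | $O(w+\log^2k)$ | $k^{O(\log k)}$ |
| Theorem 9 | $O(w+k^5)$ | $O(k^3)$ |
| Theorem 10 | $O(w+k^{\delta}\sqrt{kw})$ | $O(k^{100/\delta^2})$ |

Thus polynomially many evaluations are enough with the equivalent of $O(k^{1/2+\delta})$ vectors of ordinary words, and with a bounded number of such vectors once $w\ge k^{1+2\delta}$. As an example let $\log n$, $\log\kappa$ and $\log(1/\epsilon)$ all be of order $k^{1/4}$. By [12], Greenbaum's bound can be $2^{\Omega(k^{1/4})}$ even for words of order $k^{3/4}$ bits. Theorem 10 gives a polynomial bound with $O(k^{5/8+\delta})$ bits per variable. We know of no earlier algorithm for general real matrices which keeps the number of evaluations polynomial in $k$ and saves a fixed power of $k$ in storage.

The construction replaces a vector of long numbers by the values of a polynomial at many points, as in Toom's multiplication algorithm [17]. We would like to carry each value separately through successive multiplications by $A$. Rounding is not linear, so the separate values soon cease to belong to one polynomial. Our main observation is that this defect affects only a few leading and a few trailing bits of each value. We store those bits and recompute the others.

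Several other ingredients are borrowed. Section 3 is a form of Savitch's recursion [15], and the two passes in Section 2 are a familiar device in Lanczos methods. Short corrections which reconcile two roundings are used in lattice cryptography [13]. Interpolation is used to save space, in a different way, in [2].

Throughout, $\|\cdot\|$ is the Euclidean norm and $|v|$ is the largest modulus of a component of $v$. A matrix $G$ is a *contraction* if $|Gv|\le|v|$ for all $v$. Integer parts and congruences of vectors are taken componentwise, and $e_1$ is the first coordinate vector.

## 2 General Algorithm

We work under the following assumptions.

**Assumption 1** *The function $f$ is given by (1.2), $A$ is symmetric with eigenvalues of modulus in $[1,\kappa]$, and $\|b\|\le1$. Either $\nu=2$, or $\nu=1$ and $A$ is positive definite. The numbers $n,k,\kappa,\epsilon,\nu$ are known, $k\ge2$ and $n\ge k^2$.*

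**Assumption 2** *The data are accessible only through exact values of $\nabla f$. An algorithm with storage $S$ keeps a string of $S$ bits between evaluations. The next point of evaluation is a function of the string. The next string is a function of the old string and of the gradient obtained. The output is a function of the last string.*

Put $M=2^{-w}A$. This is a contraction since $\sqrt n\,\kappa\le2^w$.

The general algorithm needs accurate values of the vectors $M^ib$, but it can receive them in pieces. A *listing procedure with $J$ terms* is a deterministic procedure which produces, one after another, $J$ triples $(i,a,y)$ with $0\le i\le2k$, $a$ rational and $y\in\mathbb Z^n$. The numbers $i$ and $a$ depend only on the position in the list and on the known parameters. We require that the sum $\tilde y_i$ of the vectors $ay$ over the triples with index $i$ satisfies

$$|\tilde y_i-M^ib|\le2^{-13kw},\qquad i=0,\dots,2k. \tag{2.1}$$

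The storage of the procedure includes the current vector $y$.

**Algorithm** Parameters: $\eta=2^{-9kw}$, $\tau=2k\eta$.

Data: a listing procedure with $J$ terms.

1. Set $\tilde\mu_0=\dots=\tilde\mu_{2k}=0$ and $x=0$.

2. Run the procedure. For each triple $(i,a,y)$ evaluate $\nabla f(0)=-b$, round $2^{iw}a\langle b,y\rangle$ to a multiple of $\eta/(2J)$ and add the result to $\tilde\mu_i$.

3. Let $c=(c_0,\dots,c_{k-1})$ minimize $\tilde\Psi(c)+2\tau\|c\|^2$, where
$$\tilde\Psi(c)=\sum_{i,j=0}^{k-1}\tilde\mu_{i+j+\nu}c_ic_j-2\sum_{i=0}^{k-1}\tilde\mu_{i+\nu-1}c_i. \tag{2.2}$$

4. Run the procedure again. For each triple with $i<k$ round the components of $c_i2^{iw}ay$ to multiples of $2^{-w-2}/J$ and add the result to $x$. Return $x$.

The terms in Step 4 can be very large, but this costs no storage. A sum of integers whose final value is known to lie in $(-R,R)$ can be accumulated modulo $2R$. We accumulate the sums in Steps 2 and 4 in this way.

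**Lemma 1** *Under Assumption 1 we have $\|x_k\|\le1$ and*

$$\psi(x)-\psi(x_k)\ge\|x-x_k\|^2\quad\text{for }x\in\mathcal K_k. \tag{2.3}$$

*Moreover $x_k=\sum_{i<k}c_i^*A^ib$ for some $c^*$ with $\|c^*\|\le2^k$.*

*Proof.* The left side of (2.3) equals $\langle x-x_k,A^\nu(x-x_k)\rangle$, which gives the inequality. Let $\|\cdot\|_*$ be the norm defined by the positive definite matrix $A^{\nu-2}$. Then $\psi(x)=\|b-Ax\|_*^2-\|b\|_*^2\ge-1$, and (2.3) with $x=0$ gives $\|x_k\|\le1$.

We have $b-Ax_k=\rho(A)b$, where $\rho$ minimizes $\|\rho(A)b\|_*$ among real polynomials of degree at most $k$ with $\rho(0)=1$. Take a minimizer of least degree. It is also a minimizer among complex polynomials, since real and imaginary parts contribute separately to the squared norm.

If $\theta$ is a root, write $\rho(\lambda)=(1-\lambda/\theta)\sigma(\lambda)$ and $y=\sigma(A)b$. Then $y\neq0$, for otherwise the real part of $\sigma$ would be a minimizer of lower degree. The number $1/\theta$ minimizes $\|y-\beta Ay\|_*$ over complex $\beta$, so

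$$|1/\theta|\le\|y\|_*/\|Ay\|_*\le1.$$

Hence the moduli of the coefficients of $\rho$ sum to at most $2^k$. The vector $c^*$ defined by $\rho(\lambda)=1-\sum_{i<k}c_i^*\lambda^{i+1}$ has the required properties. □

**Theorem 2** *Suppose that Assumptions 1–2 hold and that the listing procedure uses $T$ evaluations and $S$ bits. Then* Algorithm *returns $x$ with $\|x-x_k\|\le\epsilon$. It uses $2T+J$ evaluations and $S+O(n(w+\log J))$ bits.*

*Proof.* By (2.1),

$$\|2^{iw}\tilde y_i-A^ib\|\le\sqrt n\,2^{-11kw}\le\eta/2. \tag{2.4}$$

Thus $|\tilde\mu_i-\langle b,A^ib\rangle|\le\eta$. Put $x(c)=\sum_{i<k}c_iA^ib$. With exact moments $\langle b,A^ib\rangle$ the expression (2.2) would equal $\psi(x(c))$. Therefore, for every $c$,

$$|\tilde\Psi(c)-\psi(x(c))|\le\eta\big(\|c\|_1^2+2\|c\|_1\big)\le\tau(\|c\|^2+1).$$

The quadratic part of $\tilde\Psi$ is at least $-k\eta\|c\|^2$, so the minimizer in Step 3 exists and is unique. Comparing it with $c^*$ we get

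$$\psi(x(c))+\tau\|c\|^2-\tau\le\psi(x_k)+3\tau\|c^*\|^2+\tau.$$

By Lemma 1,

$$\|x(c)-x_k\|^2+\tau\|c\|^2\le4^{k+1}\tau\le2^{-4kw}\le\epsilon^2/4.$$

In particular $\|c\|\le2^{k+1}$. By (2.4), replacing $A^ib$ with $2^{iw}\tilde y_i$ changes $x(c)$ by at most $\sqrt k\,2^k\eta\le\epsilon/4$. The roundings in Step 4 add at most $\sqrt n\,2^{-w-2}\le\epsilon/4$. Hence $\|x-x_k\|\le\epsilon$.

The final values satisfy $\|x\|\le2$ and $|\tilde\mu_i|\le2^{2kw}+1$. So $x$ needs $O(n(w+\log J))$ bits. The moments need $O(k(kw+\log J))$ bits, which is within the same bound because $n\ge k^2$. The vector $c$ is recomputed from the stored moments when required. □

Consider the recursion $y_0=\lfloor2^{14kw}b\rfloor$, $y_{i+1}=\lfloor2^{-w}\nabla f(y_i)\rfloor$. Each step adds an error of at most 2, so the triples $(i,2^{-14kw},y_i)$ satisfy (2.1). This gives the first row of the table. It remains to construct listing procedures which never hold such long vectors.

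## 3 Digit Routines

Fix a base $z=2^s$ with $s\ge4$. An integer vector $v$ is *short* if $|v|\le z^2/4$. It occupies $O(ns)$ bits.

Let $G$ be a contraction and $p\ge0$ an integer. Suppose that a map $W$ assigns to every short $v$ an integer vector with

$$|W(v)-z^pGv|\le2. \tag{3.1}$$

The map need not be linear. Write

$$W(v)=\sum_{j=0}^{p+1}z^jX_j(v), \tag{3.2}$$

where the $X_j(v)$ are integer vectors and those with $j\le p$ have components in $[0,z)$. By (3.1), $|X_{p+1}(v)|\le z/4+1<z/2$. So every digit $X_j(v)$ is short and is determined by its residue modulo $z$.

A *routine of order $p$ for $G$* is a procedure which, for one fixed such map $W$, returns $X_j(v)$ when called with $v$ and $j$. The vectors $Y_j(v)=\lfloor W(v)/z^j\rfloor$ satisfy

$$Y_j(v)\equiv X_j(v)\pmod z,\qquad |Y_j(v)-z^{p-j}Gv|\le2. \tag{3.3}$$

In particular the order of a routine can be lowered by ignoring its lowest digits.

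The contractions $I$, $be_1^T$ and $M$ have routines of every order, given respectively by

$$W(v)=z^pv,\qquad W(v)=\lfloor-z^p\langle e_1,v\rangle\nabla f(0)\rfloor,\qquad W(v)=\lfloor2^{-w}\nabla f(z^pv)\rfloor. \tag{3.4}$$

In the last case $2^{-w}\nabla f(z^pv)=z^pMv-2^{-w}b$, so (3.1) holds. A call to any of these routines needs at most one evaluation.

Suppose now that we have routines of order $p$ for the products $M^ibe_1^T$, $i=0,\dots,2k$, and that

$$ps\ge14kw. \tag{3.5}$$

Then the triples $(i,z^{j-p},X_j(e_1))$, with $X_j$ taken from the $i$th routine, satisfy (2.1). We obtain a listing procedure with $(2k+1)(p+2)$ terms and one call per term. Our task is therefore to build routines for products. We first record ordinary addition with carries.

**Lemma 3** *Let $Y=\sum_{m=1}^{N}a_my_m$, where the integers $a_m$ depend only on known parameters and the short vectors $y_m$ are produced in turn by a deterministic procedure. Then $\lfloor Y/z^j\rfloor\bmod z$ can be computed with $j+1$ runs of the procedure and $O(n(s+\log N)+\log(j+2))$ additional bits.*

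*Proof.* Let $a_{ml}=\lfloor a_m/z^l\rfloor\bmod z$. One run gives $Z_l=\sum_ma_{ml}y_m$, and

$$Y\equiv\sum_{l=0}^jz^lZ_l\pmod{z^{j+1}}.$$

Put $C_0=0$ and $C_{l+1}=\lfloor(C_l+Z_l)/z\rfloor$. The required digit is $(C_j+Z_j)\bmod z$. Only the current $C_l$ and $Z_l$ are kept, and their components are bounded by $Nz^3$. □

**Lemma 4** *Routines of order $p\ge2$ for contractions $G_1,G_2$ yield a routine of order $p-2$ for $G_2G_1$. It makes at most $2(p+3)^3$ calls to them and uses $O(n(s+\log p))$ additional bits.*

*Proof.* We mark the two routines by superscripts and put

$$Y=\sum_{j,l=0}^{p+1}z^{j+l}X^2_l\big(X^1_j(v)\big)=\sum_{j=0}^{p+1}z^jW^2\big(X^1_j(v)\big).$$

By (3.1), $|Y-z^{2p}G_2G_1v|\le4z^{p+1}+2z^p\le z^{p+2}$. Hence $\lfloor Y/z^{p+2}\rfloor$ satisfies (3.1) for $G_2G_1$ with order $p-2$. Its digits are digits of $Y$ in positions at most $2p+1$. One pass through the double sum takes $(p+2)(p+3)$ calls, and we apply Lemma 3. □

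**Theorem 5** *Under Assumptions 1–2 a point within $\epsilon$ of $x_k$ can be computed with $k^{O(\log k)}$ evaluations and $O(n(w+\log^2k))$ bits.*

*Proof.* Let $\Lambda=\lceil\log_2(2k+1)\rceil$ and $s=4+\lceil w/\Lambda\rceil$. Write each $M^ibe_1^T$ as a product of $2^\Lambda$ factors by adding identities. Start from the routines (3.4) of order $p=(14k+2)\Lambda$ and apply Lemma 4 along a binary tree.

The final order is $14k\Lambda$, so (3.5) holds. A call at the root takes at most $(2(p+3)^3)^\Lambda$ evaluations. Only one call on each level is active at a time, so the storage is $O(\Lambda n(s+\log p))=O(n(w+\log^2k))$. Theorem 2 completes the proof. □

Each level of this recursion multiplies the number of evaluations by a power of $k$. For a polynomial bound the number of levels must stay bounded, so one level has to multiply many matrices.

## 4 Interpolation Tables

Fix integers $h,d\ge2$ and $L\ge1$ such that

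$$p=d^L-2\ge h.$$

Suppose that routines of order $p$ are given for contractions $G_1,\dots,G_h$. We denote their maps by $W^i$, $X^i_j$ and $Y^i_j$. Put

$$K=8^{hdL}(hd)^{dL},$$

let $H$ be the power of two with $8K<H\le16K$, and assume that

$$z\ge16K. \tag{4.1}$$

Then $H$ divides $z$.

We use polynomials in $t=(t_1,\dots,t_L)$. For $0\le j\le p+1$ write $j=\sum_lj_ld^{l-1}$ with $0\le j_l<d$, and define

$$\pi_j(t)=t_1^{j_1}\cdots t_L^{j_L},\qquad\zeta=\big(z,z^d,\dots,z^{d^{L-1}}\big).$$

Then $\pi_j(\zeta)=z^j$. The interpolation grids are

$$\mathcal R_i=\{0,1,\dots,i(d-1)\}^L,\qquad i=0,\dots,h.$$

They are nested, and the largest has at most $(hd)^L$ points. Let $\ell_{iq}(t)$, $q\in\mathcal R_i$, be the tensor product Lagrange basis of $\mathcal R_i$.

In one variable, with nodes $0,\dots,a$, the Lagrange polynomials are $\binom tq\binom{a-t}{a-q}$. They take integer values at integers. If $t$ is within distance $R$ of all nodes, their moduli sum to at most

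$$\sum_{q=0}^a\frac{R^a}{q!\,(a-q)!}=\frac{(2R)^a}{a!}\le\min\{e^{2R},2R^a\}.$$

We apply this in each variable, with $R=hd$ at a grid point and with $R=\zeta_l$ at $\zeta$. We also have $\sum_j\pi_j(r)\le(hd)^{dL}$ for $r\in\mathcal R_h$, and $(d-1)\sum_ld^{l-1}=p+1$. Therefore

$$\sum_{q\in\mathcal R_i}\sum_{j=0}^{p+1}|\ell_{iq}(r)\pi_j(r)|\le K\quad(r\in\mathcal R_h),\qquad\sum_{q\in\mathcal R_i}|\ell_{iq}(\zeta)|\le2^Lz^{i(p+1)}. \tag{4.2}$$

The first sum has at most $(hd^2)^L\le K$ terms.

For a short vector $v$ define polynomials with vector coefficients by $U_0(t)=v$ and

$$U_{i+1}(t)=\sum_{q\in\mathcal R_i}\sum_{j=0}^{p+1}\ell_{iq}(t)\,\pi_j(t)\,X^{i+1}_j\big(U_i(q)\big). \tag{4.3}$$

By (4.2), $U_{i+1}(r)$ is an integer vector with $|U_{i+1}(r)|\le Kz$ for $r\in\mathcal R_h$. It is short by (4.1), so the recursion is well defined. The polynomial $U_i$ has degree at most $i(d-1)$ in each variable. Hence

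$$U_i(t)=\sum_{q\in\mathcal R_i}\ell_{iq}(t)U_i(q). \tag{4.4}$$

**Lemma 6** *For $i=0,\dots,h$,*

$$\big|z^{-ip}U_i(\zeta)-G_i\cdots G_1v\big|\le z^{i-p}. \tag{4.5}$$

*Proof.* From (4.3) and (3.2),

$$U_{i+1}(\zeta)=\sum_{q\in\mathcal R_i}\ell_{iq}(\zeta)\,W^{i+1}\big(U_i(q)\big).$$

By (3.1), (4.4) and (4.2), this differs from $z^pG_{i+1}U_i(\zeta)$ by at most $2^{L+1}z^{i(p+1)}$. Since $G_{i+1}$ is a contraction, the left side of (4.5) grows by at most $2^{L+1}z^{i-p}$ when $i$ is increased by one. It vanishes for $i=0$. So it is at most $2^{L+2}z^{i-1-p}$, and $2^{L+2}\le z$ by (4.1). □

Formula (4.3) makes the value at one point depend on the values at all points of the preceding grid. Following this dependence recursively would cost a number of calls exponential in $h$. The next lemma is the key to avoiding it. Modulo $z$, and up to a small correction, the value at $r$ depends only on the preceding value at the same point.

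**Lemma 7** *Let $0\le i<h$, $r\in\mathcal R_h$ and*

$$\varphi=\sum_{j=0}^{p+1}\pi_j(r)\,X_j^{i+1}\big(U_i(r)\big). \tag{4.6}$$

*Then there is an integer vector $\gamma$ such that*

$$U_{i+1}(r)\equiv\varphi+\gamma\pmod z,\qquad|\gamma|\le4K. \tag{4.7}$$

*Proof.* By (4.3) and the first part of (3.3), the congruence holds with

$$\gamma=\sum_{j=0}^{p+1}\pi_j(r)\Big[\sum_{q\in\mathcal R_i}\ell_{iq}(r)\,Y_j^{i+1}\big(U_i(q)\big)-Y_j^{i+1}\big(U_i(r)\big)\Big].$$

If each $Y_j^{i+1}(u)$ is replaced by $z^{p-j}G_{i+1}u$, then every bracket vanishes, by (4.4) and the linearity of $G_{i+1}$. By (3.3), each replacement changes a vector by at most 2. Thus (4.2) gives $|\gamma|\le2K+2\sum_j\pi_j(r)\le4K$. □

The correction $\gamma$ can be read from the residue of $U_{i+1}(r)$ modulo $H$. The missing multiple of $z$ can be read from a rough value of $U_{i+1}(r)/z$. Both take $O(\log K)$ bits per component, however large $z$ is. The following algorithm keeps them in two tables.

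**Sweep Algorithm** Parameters: $h,d,L,s$ and routines for $G_1,\dots,G_h$.

Data: a short vector $v$.

1. Set $\mathrm{Head}(i,r)=\mathrm{Tail}(i,r)=0\in\mathbb Z^n$ for $0\le i<h$, $r\in\mathcal R_h$. Order $\mathcal R_h$ so that every $\mathcal R_i$ is an initial segment. Let $r$ be the first point.

2. Set $i=0$ and $u=v$.

3. Set $\varphi=0$. For $j=0,\dots,p+1$ do the following.

   a) Compute $X=X_j^{i+1}(u)$ by one call and add $\pi_j(r)X$ to $\varphi$.

   b) If $r\in\mathcal R_i$, then for every $r'\in\mathcal R_h$ form $y=\ell_{ir}(r')\pi_j(r')X$, add $\lfloor Hy/z\rfloor$ to $\mathrm{Head}(i,r')$, and add $y$ to $\mathrm{Tail}(i,r')$ modulo $H$.

4. Find $\gamma\in[-H/2,H/2)^n$ with $\gamma\equiv\mathrm{Tail}(i,r)-\varphi\pmod H$. Replace $u$ by the unique vector satisfying
$$u\in\frac zH\,\mathrm{Head}(i,r)+[0,z)^n,\qquad u\equiv\varphi+\gamma\pmod z. \tag{4.8}$$
Increase $i$ by one and report $u$.

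5. If $i<h$, go to Step 3. Otherwise, if $r$ is the last point, STOP. If it is not, pass to the next point and go to Step 2.

**Lemma 8** *Suppose that (4.1) holds.*

*i)* Sweep Algorithm *reports the vectors $U_i(r)$ for all $1\le i\le h$ and $r\in\mathcal R_h$. It executes Step 3 at most $h(hd)^L$ times. Besides the storage of one active call it uses*

$$O\big(n(s+h(hd)^L\log K)\big) \tag{4.9}$$

*bits.*

*ii) There is a routine of order $p-h$ for $G_h\cdots G_1$ which makes at most $(hd)^{3L}$ calls to the given routines and uses the additional storage (4.9).*

*Proof.* i) We show, by induction in the order of execution, that $u=U_i(r)$ whenever Step 3 begins and that Step 4 then gives $U_{i+1}(r)$. The first claim is true for $i=0$.

When Step 3 ends, the entries $\mathrm{Head}(i,r)$ and $\mathrm{Tail}(i,r)$ have received exactly those terms of (4.3), evaluated at $t=r$, for which $q$ does not come after $r$. No nonzero term is missing, as two cases show.

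Case a). If $r\in\mathcal R_i$, then $\ell_{iq}(r)=0$ for $q\ne r$, and the terms with $q=r$ have just been added.

Case b). If $r\notin\mathcal R_i$, then all points of $\mathcal R_i$ come before $r$.

There are at most $K$ terms, and each integer part loses less than one. Consequently, componentwise,

$$\mathrm{Tail}(i,r)\equiv U_{i+1}(r)\pmod H,\qquad0\le U_{i+1}(r)-\frac zH\mathrm{Head}(i,r)<\frac{Kz}H<z.$$

The vector $\varphi$ computed in Step 3 is (4.6). Since $H$ divides $z$ and $4K<H/2$, the vector $\gamma$ found in Step 4 is the one in (4.7). So $U_{i+1}(r)$ satisfies both conditions (4.8), and the induction is complete.

By (4.2), the components of the table entries never exceed $(H+1)K$ in modulus. The two tables therefore take $O(nh(hd)^L\log K)$ bits. The remaining vectors and the counters take $O(ns)$ bits.

ii) Put

$$W'(v)=\big\lfloor U_h(\zeta)/z^{(h-1)p+h}\big\rfloor.$$

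By Lemma 6, $|W'(v)-z^{p-h}G_h\cdots G_1v|\le2$. The digits of $W'(v)$ are digits of $U_h(\zeta)$ in positions at most $hp+1$.

By (4.4), $U_h(\zeta)$ is a combination, with known integer coefficients, of the short vectors $U_h(q)$ reported in one sweep. Lemma 3 gives any of these digits after at most $hp+2\le hd^L$ sweeps, with $O(ns)$ further bits. A sweep makes at most $h(hd)^Ld^L$ calls. The total is at most $h^2d^{2L}(hd)^L\le(hd)^{3L}$. □

## 5 Conjugate Gradient Algorithms with Interpolation Tables

We describe two ways of using the tables. The first treats all multiplications in a single sweep.

**Theorem 9** *Under Assumptions 1–2 a point within $\epsilon$ of $x_k$ can be computed with $O(k^3)$ evaluations and $O(n(w+k^5))$ bits.*

*Proof.* Take

$$L=1,\qquad h=2k+1,\qquad p=h+13k,\qquad d=p+2.$$

Then $\log K=O(k^2)$. Let $s$ be the least integer with $s\ge w$ for which (4.1) holds. Run *Sweep Algorithm* with $v=e_1$, $G_1=be_1^T$ and $G_2=\dots=G_h=M$.

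Whenever it reports $U_i(q)$ with $q\in\mathcal R_i$, list the triple

$$\big(i-1,\ z^{-ip}\ell_{iq}(\zeta),\ U_i(q)\big).$$

By (4.4) and Lemma 6 these triples satisfy (2.1), because $z^{h-p}\le2^{-13kw}$.

For the routines (3.4) all digits needed in one execution of Step 3 come from the same gradient. So this step takes a single evaluation. The numbers of evaluations and of terms are both at most $h^2d=O(k^3)$, and the storage (4.9) is $O(n(w+k^5))$. We conclude by Theorem 2. □

In the second version we balance the two terms of (4.9). With digits of $s$ bits there are about $kw/s$ digits, and the tables have not many more entries than that. This suggests $s\approx\sqrt{kw}$. Interpolating in several variables keeps $\log K$ small. A recursion of bounded depth keeps $h$ small.

**Theorem 10** *Suppose that Assumptions 1–2 hold and let $\delta\in(0,1]$. There is a deterministic algorithm which returns $x$ with $\|x-x_k\|\le\epsilon$ after $O(k^{100/\delta^2})$ gradient evaluations and uses*

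$$O\big(n(w+k^\delta\sqrt{kw})\big) \tag{5.1}$$

*bits. The constants depend only on $\delta$. In particular, if $A$ has at most $k$ distinct eigenvalues, of any multiplicities, then $\|x-A^{-1}b\|\le\epsilon$.*

*Proof.* Put

$$L=\lceil4/\delta\rceil,\qquad h=\big\lceil(2k+1)^{1/L^2}\big\rceil,\qquad D=\min\{k,\sqrt{kw}\}.$$

Let $d_*$ be the least integer with $d_*\ge h$ and $d_*^L\ge14D+2$. For $m=0,\dots,L^2$ define

$$d_m=d_*+L^2-m,\qquad p_m=d_m^L-2.$$

Let $K$ be the constant of Section 4 for $d=d_0$. Let $s$ be the least integer with $s\ge\max\{w,\sqrt{kw}\}$ and $2^s\ge16K$. Then (4.1) holds for every $d_m$.

Since $h^{L^2}\ge2k+1$, each matrix $M^ibe_1^T$, $i\le2k$, is a product of exactly $h^{L^2}$ factors equal to $M$, $be_1^T$ or $I$. We place them at the leaves of a tree of depth $L^2$ in which every inner node has $h$ children. At the leaves we use the routines (3.4) of order $p_0$.

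Suppose that the nodes of height $m<L^2$ have routines of order $p_m$. We have

$$p_m-p_{m+1}=d_m^L-(d_m-1)^L\ge d_m\ge h.$$

So Lemma 8 ii), followed by lowering the order, gives routines of order $p_{m+1}$ for the nodes of height $m+1$. At the root the order is at least $14D$. Since $Ds\ge kw$, condition (3.5) holds, and we obtain a listing procedure with $O(k^2)$ terms.

We now estimate its cost, with constants depending on $L$. We have $L\ge4$, $\sqrt k\le D\le k$ and $h=O(k^{1/L^2})$. Hence

$$d_0=O(D^{1/L}),\qquad(hd_0)^L=O(Dk^{1/L}),\qquad\log K=O(d_0^2)=O(k^{2/L}).$$

It follows that $s=O(w+\sqrt{kw})$ and

$$h(hd_0)^L\log K=O(Dk^{4/L})=O\big(k^\delta\sqrt{kw}\big).$$

One call on each level is active at a time. Summing (4.9) over the $L^2$ levels gives (5.1).

Each level multiplies the number of calls by at most $(hd_0)^{3L}=O(k^{3+3/L})$. The listing procedure therefore makes

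$$O\big(k^{3L^2+3L+2}\big) \tag{5.2}$$

evaluations, and $3L^2+3L+3\le4L^2\le100/\delta^2$. Theorem 2 completes the proof, since $\log k\le w$. □

The same algorithm gives truncated Newton steps for functions which are neither quadratic nor convex.

**Corollary 11** *Let $f$ have a Lipschitz continuous Hessian with a known constant $L_f$, and let $\bar x$ be a given point. Suppose that Assumption 2 holds and that the quadratic (1.2) with $A=\nabla^2f(\bar x)$ and $b=-\nabla f(\bar x)$ satisfies Assumption 1. Then its iterate (1.3) can be computed to within $\epsilon$ from gradients of $f$, with the bounds of Theorem 10 and the storage of $\bar x$ in addition.*

*Proof.* The vector $b$ is obtained by an evaluation at $\bar x$, so only the routine for $M$ has to be changed. Take a power of two $\Gamma\ge L_fnz^{p+4}$, put $R=\Gamma z^p2^{-w}$ and define

$$W(v)=\lfloor R\,\nabla f(\bar x+v/\Gamma)\rfloor-\lfloor R\,\nabla f(\bar x)\rfloor.$$

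The integer parts change the difference by less than one. The Taylor remainder contributes at most $RL_f\|v\|^2/(2\Gamma^2)\le1$. Thus (3.1) holds.

A digit of $W(v)$ is found by subtraction with borrowing, starting from the lowest position. This takes at most $2(p+2)$ evaluations and $O(ns)$ bits. Since $p=O(k)$, the exponent in (5.2) grows by one and remains at most $100/\delta^2$. □

## 6 Conclusions and Future Works

With exact gradients and $n\ge k^2$, whatever $k$ exact conjugate gradient steps achieve on a quadratic can be achieved, to within $\epsilon$, with polynomially many evaluations and the storage (5.1). This includes every gain due to clustered eigenvalues. When $w\ge k^{1+2\delta}$ the storage is $O(nw)$. If also $\log(n\kappa)=O(\log(1/\epsilon))$, that is optimal up to a constant, because already for $A=I$ the answer takes $n\log_2(1/\epsilon)$ bits.

These are complexity results, and we do not propose the algorithms for numerical use. The exponent in Theorem 10 is large. Moreover the algorithms read of order $kw$ or more binary digits of each gradient component. They can process the components one at a time and discard them, but they do not apply when gradients are accurate only to working precision.

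We have not shown that the square root in (5.1) is necessary. The main question left open is whether $O(nw)$ bits and polynomially many evaluations are enough when $w$ is much smaller than $k$. For $w\ge\log^2k$, Theorem 5 reaches that storage with $k^{O(\log k)}$ evaluations.
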